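\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Frontier Between the Two Distortion Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting rule that selects one of $m$ alternatives from ordinal preferences can be judged by its \emph{metric distortion}, when the preferences come from distances, or by its \emph{utilitarian distortion}, when they come from unit-sum utilities. Gkatzelis, Latifian, and Shah showed that one rule can do well by both measures. With full rankings, they obtained the pair $(9+\eps,\,O(m^2/\eps))$ deterministically and the pair $(3+\eps,\,O(\sqrt m\log m/\eps))$ with randomization.

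We improve both results and determine, up to absolute constant factors, the least utilitarian distortion compatible with metric distortion at most $D$, in the worst case over the number of agents. For deterministic rules with full rankings, we do so for every $D\ge3$. Metric distortion $3+\eps$ is compatible with utilitarian distortion $(1+2/\eps)m^2$, while at exactly $3$ the optimum is $\Theta(m2^m)$. For randomized rules that see each agent's top $t$ alternatives, the optimum is
\[
\Theta\left(\frac{m}{\sqrt t}+\frac{(m/t)^{3/2}}{\sqrt D}\right)
\]
for every $1\le t\le m$ and every finite $D\ge 3-t/(500m)$.
\end{abstract}

\section{Introduction}
Rankings tell a voting rule which alternatives an agent prefers, but not by how much. \emph{Distortion} measures the resulting loss by comparing the rule's choice with the best choice under the hidden cardinal preferences. Two models of these preferences dominate the literature.

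\medskip
$\bullet$ In the \emph{utilitarian} world, each agent divides one unit of utility among the alternatives, and the objective is to maximize social welfare.

\medskip
$\bullet$ In the \emph{metric} world, agents and alternatives are points of a metric space, and the objective is to minimize the agents' average distance to the winner.

\medskip
A designer who does not know which model applies needs a rule that works in both. Gkatzelis, Latifian, and Shah~\cite{GLS} gave the first such rules, and posed two questions. How far can the metric distortion $9+\eps$ of their deterministic rule be lowered? What are the tight bounds for randomized rules when agents report only their top $t$ alternatives? We answer both, treating the metric distortion $D$ as a constraint and finding the best utilitarian distortion subject to it.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
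\begin{tabular}{llll}
\toprule
\textbf{Setting}&\textbf{Source}&\textbf{Metric}&\textbf{Utilitarian}\\
\midrule
Deterministic,&\cite{GLS}&$9+\eps$&$O(m^2/\eps)$\\
full rankings&\cite{GLS}&$3$&$\Omega(m^{5/2})$\\
&Corollary~\ref{cor:det}&$3+\eps$, for $2^{-m/2}\le\eps\le1$&$\Theta(m^2/\eps)$\\
&Corollary~\ref{cor:det}&$3$&$\Theta(m2^m)$\\
\midrule
Randomized,&\cite{GLS}, $t=m$&$3+\eps$&$O(\sqrt m\log m/\eps)$\\
top-$t$&\cite{GLS}&$O(m/t)$&$O(m^{3/2}\log(2t)/t)$\\
&\cite{GLS}&$D$&$\Omega((m/t)^{3/2}/D)$\\
&Theorems~\ref{thm:rand}, \ref{thm:randlb}&$D\ge3-t/(500m)$&$\Theta(m/\sqrt t+(m/t)^{3/2}/\sqrt D)$\\
\bottomrule
\end{tabular}
\caption{Bounds on the utilitarian distortion achievable under a bound on metric distortion.}
\end{table}

\subsection{Our Results}
\paragraph{Deterministic rules.}
For full rankings, every $m\ge3$, and every $D\ge3$, our \emph{Adaptive Pruned Veto} rule has metric distortion at most $D$. Its utilitarian distortion is within a factor $12$ of the best among deterministic rules with this property (Theorems~\ref{thm:det} and~\ref{thm:detlb}). In particular, for fixed $\eps>0$, the optimal utilitarian bound $O(m^2)$ is compatible with metric distortion $3+\eps$. The constant $3$ is the best possible, and attaining it exactly makes the utilitarian distortion exponential.

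\paragraph{Randomized rules.}
For every ballot length $t$ and every finite $D\ge3-t/(500m)$, our \emph{Truncated Market} rule attains the optimal tradeoff up to a constant factor (Theorems~\ref{thm:rand} and~\ref{thm:randlb}). The case $t=m$ improves both guarantees of the randomized theorem of~\cite{GLS}. For general $t$, requiring metric distortion at most any constant $D\ge3$ multiplies the optimal utilitarian distortion by $\Theta(\sqrt{m/t})$. The best of both worlds is therefore achievable, up to constants, if and only if $t=\Omega(m)$. It had been ruled out only for $t=o(m^{2/3})$.

\subsection{Related Work}
Utilitarian distortion originates with Procaccia and Rosenschein~\cite{PR}. Its optimal value is $\Theta(m^2)$ for deterministic rules~\cite{CP,CNPS}. For randomized rules, Boutilier et al.~\cite{BCH} proved a lower bound of $\Omega(\sqrt m)$, which Ebadian et al.~\cite{EKPS} matched using the stable lotteries of Cheng et al.~\cite{CJMW}. Borodin et al.~\cite{BHLS} showed that the optimum with top-$t$ preferences is $\Theta(\max(\sqrt m,m/t))$.

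In the metric world, Anshelevich et al.~\cite{ABEPS} proved a deterministic lower bound of $3$. Gkatzelis et al.~\cite{GHS} matched it, and Kizilkaya and Kempe~\cite{KK} did so with the simple Plurality Veto rule. With randomization and full rankings, a series of works~\cite{CRWW,Frank,Ye,Shah,Cai} has lowered the upper bound to $2.1248$, against a lower bound of $2.1126$~\cite{CR}. With top-$t$ preferences and $t<m/2$, Gross et al.~\cite{GAX} proved a lower bound of $3-2/\lfloor m/t\rfloor$. These results concern one world at a time.

The closest work is~\cite{GLS}. From it we take the ideas of pruning by plurality score and of truncating each agent's list, as well as one of the profiles in Section~\ref{sec:lb}. The equilibrium in Lemma~\ref{lem:market} adapts $g$-stable lotteries~\cite{CLRVW,Cai} and ordinal Lindahl equilibria~\cite{NSL} to truncated lists. The cancellation in Lemma~\ref{lem:overlap} is akin to the use of stationarity in~\cite{Cai,Shah}, and bounding welfare through stability follows~\cite{EKPS}.

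\section{Preliminaries}
There are $n$ agents and a set $\A$ of $m$ alternatives. We write $\E_i$ for the average over agents. Agent $i$ has a ranking $\succ_i$ with first choice $\tp(i)$, and $T_i$ is the set of her $t$ highest alternatives. A \emph{top-$t$ rule} maps the ordered lists $T_i$ to a lottery over $\A$. Full rankings are the case $t=m$. The \emph{plurality share} $\pi(Y)$ is the fraction of agents who rank $Y$ first.

For $v\in\mathbb R_{\ge0}^{\A}$, let $v(S)=\sum_{Y\in S}v(Y)$ and $|v|=v(\A)$. We abbreviate $v(\{W:W\succeq_iY\})$ to $v(\succeq_iY)$, and similarly for $\succ_i$ and $\prec_i$. Utilities, welfare, and cost extend linearly to such vectors. The unit vector at $Y$ is $\one_Y$.

\subsection{Metric Framework}
A pseudometric $d$ on agents and alternatives is consistent if $X\succ_iY$ implies $d(i,X)\le d(i,Y)$. The social cost is $\SC(X)=\E_i\,d(i,X)$. A rule has metric distortion at most $D$ if its output $p$ satisfies $\SC(p)\le D\min_X\SC(X)$ for every $n$, every profile, and every consistent $d$.

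\subsection{Utilitarian Framework}
Utilities $u_i:\A\to\mathbb R_{\ge0}$ are consistent if $\sum_Xu_i(X)=1$ and $X\succ_iY$ implies $u_i(X)\ge u_i(Y)$. The social welfare is $\SW(X)=\E_i\,u_i(X)$. A rule has utilitarian distortion at most $U$ if $\max_X\SW(X)\le U\cdot\SW(p)$ for every $n$, every profile, and all consistent utilities.

In both frameworks, $O$ denotes an optimal alternative. All constants hidden in our asymptotic bounds are absolute.

\section{A Deterministic Voting Rule}
In this section agents report full rankings. Fix $D\ge3$ and set
\[
\lambda=\frac{D-1}{2},\qquad \delta=1-\frac1\lambda,\qquad g=1+\lambda,\qquad
\Gamma(m,D)=\max_{1\le k\le m}\frac{k}{\delta+(1-\delta)g^{k-m}},
\]
where $k$ ranges over integers. We show that the optimal utilitarian distortion is $\Theta(m\,\Gamma(m,D))$.

Recall Plurality Veto~\cite{KK}. Each agent puts a token on her first choice. Then each agent in turn removes a token from her least preferred alternative that still has one, and the alternative $X$ holding the last token wins. If agent $i$ removes the token of agent $\nu(i)$, then $\nu$ is a permutation and $X\succeq_i\tp(\nu(i))$ for all $i$.

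\subsection{Adaptive Pruned Veto}
\begin{definition}[Adaptive Pruned Veto]
Order the alternatives $X_1,\dots,X_m$ so that their plurality shares satisfy $\pi_1\le\dots\le\pi_m$. Let $S_j=\pi_1+\dots+\pi_j$, with $S_0=0$. Take the largest $k$ such that
\begin{equation}\label{eq:adm}
1-\pi_k\le\lambda(1-S_{k-1}),
\end{equation}
and run Plurality Veto on the profile restricted to $\{X_k,\dots,X_m\}$.
\end{definition}

The index $k=1$ always qualifies. Since $\lambda\delta=\lambda-1$, condition~\eqref{eq:adm} is equivalent to $\pi_k\ge\lambda(S_{k-1}-\delta)$.

The analysis in~\cite{GLS} loses a factor of about $3$ for pruning and another factor of $3$ for Plurality Veto. The next lemma shows that these losses do not multiply.

\begin{lemma}\label{lem:prune}
Let $H\subseteq\A$ have $\pi(H)>0$, and let $X$ win Plurality Veto on the profile restricted to $H$. In every consistent metric,
\[
\SC(X)\le\left(1+2\max\left\{1,\frac{1-\pi(X)}{\pi(H)}\right\}\right)\SC(O).
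\]
\end{lemma}
\begin{proof}
Let $W$ be a member of $H$ closest to $O$, and let $a=d(O,W)$. Let $h_i$ be agent $i$'s favorite in $H$, and put $b_i=d(O,h_i)-a\ge0$. We have
\[
d(O,h_i)\le d(i,O)+d(i,h_i)\le d(i,O)+d(i,W)\le2d(i,O)+a,
\]
so $2d(i,O)\ge b_i$. If $\tp(i)\in H$, then $d(i,h_i)\le d(i,O)$, which gives the stronger bound $2d(i,O)\ge b_i+a$. Hence
\[
2\SC(O)\ge\E_i\,b_i+\pi(H)\,a.
\]
Next, $X\succeq_ih_{\nu(i)}$ gives $d(i,X)-d(i,O)\le d(O,h_{\nu(i)})=b_{\nu(i)}+a$. If $\tp(i)=X$, the left side is at most $0$, so the term $a$ can be dropped. As $\nu$ is a permutation,
\[
\SC(X)-\SC(O)\le\E_i\,b_i+(1-\pi(X))\,a.
\]
Comparing the last two displays term by term proves the lemma.
\end{proof}

\begin{theorem}\label{thm:det}
For every $D\ge3$, Adaptive Pruned Veto has metric distortion at most $D$ and utilitarian distortion at most $m\,\Gamma(m,D)$.
\end{theorem}
\begin{proof}
The winner $X$ has $\pi(X)\ge\pi_k$, so Lemma~\ref{lem:prune} and~\eqref{eq:adm} bound the metric distortion by $1+2\lambda=D$.

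Each $j>k$ violates~\eqref{eq:adm}. Thus $\pi_j<\lambda(S_{j-1}-\delta)$, that is, $S_j-\delta<g(S_{j-1}-\delta)$. Chaining these inequalities gives $1-\delta\le g^{m-k}(S_k-\delta)$. Therefore
\[
\pi(X)\ge\pi_k\ge\frac{S_k}{k}\ge\frac{\delta+(1-\delta)g^{k-m}}{k}\ge\frac1{\Gamma(m,D)}.
\]
Every agent values her first choice at $1/m$ or more, so $\SW(X)\ge\pi(X)/m$, while $\SW(O)\le1$.
\end{proof}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:detlb}
For $m\ge3$ and $D\ge3$, every deterministic rule with metric distortion at most $D$ has utilitarian distortion at least
\[
\frac m2\bigl(\Gamma(m-1,D)-1\bigr)\ \ge\ \frac m{12}\,\Gamma(m,D).
\]
\end{theorem}
\begin{proof}
The alternatives are $Z,X_1,\dots,X_{m-1}$. A fraction $\pi_j$ of the agents have \emph{type $j$}. They rank $X_j$ first, $Z$ second, and the rest by increasing index. Write $S_j=\pi_1+\dots+\pi_j$.

Let $k$ attain the maximum in $\Gamma(m-1,D)$, and take $1<h<g$. Define the shares by
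\[
S_j=\delta+(1-\delta)h^{j-(m-1)}\quad(k\le j\le m-1),\qquad \pi_1=\dots=\pi_k=S_k/k.
\]
They are positive and sum to $1$. For $j>k$ we have $\pi_j=(h-1)(S_{j-1}-\delta)<\lambda(S_{j-1}-\delta)$, and so
\begin{equation}\label{eq:strict}
1-\pi_j>\lambda(1-S_{j-1}).
\end{equation}
Take $h$ close to $g$ and perturb the shares to rational numbers. This gives finite profiles satisfying~\eqref{eq:strict} in which $\pi_1,\dots,\pi_k$ are arbitrarily close to $1/\Gamma(m-1,D)$.

The rule cannot choose $X_j$ with $j>k$. To see this, consider a star with one ray for each $\ell\ge j$. Ray $\ell$ holds the agents of type $\ell$ at distance $1$ from the center and $X_\ell$ at distance $2$. All other agents and alternatives are at the center. This metric is consistent. Here $\SC(Z)=1-S_{j-1}$ and $\SC(X_j)=\SC(Z)+2(1-\pi_j)$, so~\eqref{eq:strict} gives $\SC(X_j)>D\cdot\SC(Z)$.

If the rule chooses $Z$, its welfare is zero when agents value only their first choices, and its utilitarian distortion is unbounded. Otherwise it chooses $X_j$ with $j\le k$. Give type $j$ utility $1/m$ for everything, and give each other agent utility $1/2$ for her first choice and for $Z$. Then $\SW(X_j)=\pi_j/m$ and $\SW(Z)\ge(1-\pi_j)/2$. This proves the first bound.

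For the second, note that $\Gamma(m-1,D)\ge m-1\ge2$, so it suffices to show $\Gamma(m,D)\le3\Gamma(m-1,D)$. For $k\ge2$, term $k$ of $\Gamma(m,D)$ is $k/(k-1)\le2$ times term $k-1$ of $\Gamma(m-1,D)$. If $D\le5$, term $1$ is at most $g\le3$ times term $1$ of $\Gamma(m-1,D)$. If $D>5$, it is at most $1/\delta<2$.
\end{proof}

\begin{corollary}\label{cor:det}
Consider deterministic rules with full rankings and $m\ge3$. For every $\eps>0$, metric distortion $3+\eps$ is compatible with utilitarian distortion $(1+2/\eps)m^2$. The optimal utilitarian distortion under this metric bound is $\Theta(m^2/\eps)$ for $2^{-m/2}\le\eps\le1$, and $\Theta(m2^m)$ for $\eps=0$.
\end{corollary}
\begin{proof}
Here $\delta=\eps/(2+\eps)$ and $g\ge2$. For $\eps>0$ we have $\Gamma\le m/\delta$. For $\eps\ge2^{-m/2}$, the choice $k=\lfloor m/2\rfloor$ gives $\Gamma\ge\lfloor m/2\rfloor/(2\eps)$. For $\eps=0$ we have $\Gamma=\max_kk2^{m-k}=2^{m-1}$.
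\end{proof}

\section{A Randomized Voting Rule}
We now allow randomization and treat all ballot lengths together. Our rule gives each agent a budget of probability to spend on her \emph{prefix}
\[
P_i=\{Y\in T_i:\pi(\succ_iY)\le1/8\}.
\]
This is an initial segment of her ranking that contains $\tp(i)$. Call agent $i$ \emph{cut} if $P_i\ne T_i$, and \emph{uncut} otherwise. A cut agent has $\pi(P_i)>1/8$, and an uncut agent has $|P_i|=t$.

We use two ways of spending, both of which depend only on the top-$t$ lists. In the first, an agent pays less for an alternative when more probability already lies above it in her ranking. For $\theta\in(0,1]$, let $\phi_\theta(x)=\max\{0,1-x/\theta\}$.

\begin{lemma}\label{lem:market}
For each $\theta\in(0,1]$ there are lotteries $p_i^\theta$ on $P_i$, with average $p^\theta$, and a vector $0\le q^\theta\le p^\theta$ with the following properties (we omit the index $\theta$).
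\begin{enumerate}
\item[(a)] For every $Y$, $\E_i\bigl[\one[Y\in P_i]\,\phi(q(\succeq_iY))\bigr]\le\theta/2$.
\item[(b)] For every $Y$, $\E_i\,p_i(\prec_iY)\le\theta/2$.
\item[(c)] For every $i$, $\sum_Y\min\{p_i(Y),p(Y)\}\ge\min\{q(P_i),\,\theta-\theta^2/2\}$.
\item[(d)] $\E_i\bigl[\one[i\text{ uncut}]\,\phi(q(P_i))\bigr]\le\theta m/(2t)$ and $\E_i\bigl[\one[i\text{ cut}]\,\phi(q(P_i))\bigr]\le4\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $q\in[0,2]^{\A}$ and $Y\in P_i$, define a price and a payment by
\[
c_i(Y)=\frac2\theta\int_0^1\phi\bigl(q(\succ_iY)+s\,q(Y)\bigr)\,ds,\qquad
q_i(Y)=q(Y)c_i(Y)=\frac2\theta\int_{q(\succ_iY)}^{q(\succeq_iY)}\phi(x)\,dx.
\]
Both are zero for $Y\notin P_i$. The intervals in the last integral tile $[0,q(P_i)]$, and $\frac2\theta\int_x^\infty\phi=\phi(x)^2$. Hence $|q_i|\le1$.

Consider the map that replaces each $q(Y)$ by $q(Y)+\E_i\,c_i(Y)-1$, clipped to $[0,2]$. It is continuous, so Brouwer's theorem gives a fixed point $q$. No coordinate of $q$ equals $2$, because then $c_i(Y)\le1/2$ for all $i$ and that coordinate would decrease. Thus $\E_i\,c_i(Y)\le1$ for every $Y$, with equality when $q(Y)>0$. It follows that $\E_i\,q_i=q$. Set $p_i=q_i+(1-|q_i|)\one_{\tp(i)}$, so that $p\ge q$.

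Part (a) follows from $c_i(Y)\ge\frac2\theta\phi(q(\succeq_iY))$ for $Y\in P_i$.

For (b), if $Y\notin P_i$ then $p_i(\prec_iY)=0$. Otherwise $p_i(\prec_iY)=q_i(\prec_iY)\le\phi(q(\succeq_iY))^2$. Since $\phi\le1$, part (a) applies.

For (c), we have $2\phi(x)/\theta\ge1$ when $x\le\theta-\theta^2/2$. Therefore
\[
\sum_Y\min\{p_i(Y),p(Y)\}\ge\sum_{Y\in P_i}\min\{q_i(Y),q(Y)\}
\ge\int_0^{q(P_i)}\min\Bigl\{\frac{2\phi(x)}\theta,1\Bigr\}dx\ge\min\Bigl\{q(P_i),\theta-\frac{\theta^2}2\Bigr\}.
\]

For (d), note that $\phi(q(P_i))\le\phi(q(\succeq_iY))$ when $Y\in P_i$. Averaging (a) over any lottery $w$ thus gives $\E_i[w(P_i)\phi(q(P_i))]\le\theta/2$. Take $w$ uniform for the first bound and $w=\pi$ for the second.
\end{proof}

The second way of spending covers most prefixes evenly.

\begin{lemma}\label{lem:spread}
For each $\eta\in(0,1/m]$ there are vectors $r_i^\eta\ge0$ supported on $P_i$, with $|r_i^\eta|\le1$, whose average $r^\eta$ is at most $\eta$ in every coordinate. Moreover, for all but at most an $m\eta$ fraction of the agents, $r^\eta(Y)=\eta$ for every $Y\in P_i$.
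\end{lemma}
\begin{proof}
Maximize $|r^\eta|$ subject to the constraints in the first sentence. If $|r_i^\eta|<1$, then every $Y\in P_i$ has $r^\eta(Y)=\eta$, as otherwise agent $i$ could spend more. The fraction of agents with $|r_i^\eta|=1$ is at most $|r^\eta|\le m\eta$.
\end{proof}

\begin{definition}[Truncated Market]
Given $D\ge3-t/(500m)$, let $K=1$ if $D<5$ and $K=\min\{D/5,m/t\}$ otherwise. Set
\[
U=\frac m{\sqrt t}+\frac{(m/t)^{3/2}}{\sqrt K},\qquad
\alpha=\frac t{40m},\qquad\beta=\frac1{320U},\qquad\eta=\sqrt{\frac t{Km^3}}.
\]
\begin{itemize}
\item Complete each $r_i^{1/(2m)}$ to a lottery by adding mass to $\tp(i)$, and let $\hat r$ be the average of these lotteries.
\item Let $z_i=\min\{q^\alpha(P_i),\,\alpha-\alpha^2/2\}$ and $\zeta=\E_i[z_i\one_{\tp(i)}]$.
\item Let $\mu_0=p^\alpha+p^\beta+\pi+\frac\alpha{16}\hat r+\frac16\zeta$.
\item Let $\mu=\mu_0$ if $D<5$, and $\mu=\mu_0+Kr^\eta$ otherwise. Return $\mu/|\mu|$.
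\end{itemize}
\end{definition}

The terms $p^\alpha$ and $\hat r$ guarantee a minimum level of welfare. The terms $p^\beta$, $\pi$, and $r^\eta$ compete with the optimal alternative. The term $p^\alpha$ also creates slack in the metric world, which pays for the other terms of $\mu_0$. Finally, $\zeta$ turns the remaining slack into a bound below $3$.

\begin{theorem}\label{thm:rand}
For every $1\le t\le m$ and finite $D\ge3-t/(500m)$, Truncated Market is a top-$t$ rule with metric distortion at most $D$ and utilitarian distortion $O\bigl(m/\sqrt t+(m/t)^{3/2}/\sqrt D\bigr)$.
\end{theorem}

The next two subsections prove the two guarantees. Both use the following estimates. Since $U\ge m/t$, we have $\beta\le\alpha/8$. Since $K\le m/t$, we have $K|r^\eta|\le Km\eta\le1$. Since $\alpha\le1/40$, we have $3\le|\mu_0|\le3.01$ and $|\mu|\le5$. Finally,
\[
\alpha\ge z_i\ge\min\{q^\alpha(P_i),\alpha\}-\alpha^2/2=\alpha\bigl(1-\phi_\alpha(q^\alpha(P_i))-\alpha/2\bigr),
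\]
so Lemma~\ref{lem:market}(d) gives
\begin{equation}\label{eq:z}
\bar z:=\E_i\,z_i\ge\alpha\Bigl(1-\frac1{80}-\frac1{10}-\frac1{80}\Bigr)=\frac{7\alpha}8.
\end{equation}

\subsection{Metric Distortion Guarantees}
Fix a consistent metric. Let $y_i=2d(i,O)$ and $\bar y=\E_i\,y_i=2\SC(O)$. Define the \emph{excess} of a vector $v$ by $\ex(v)=\SC(v)-|v|\SC(O)$. It is linear in $v$.

Let $a$ be the least radius such that the closed ball of radius $a$ around $O$ has plurality share greater than $1/8$. Since $d(O,\tp(i))\le y_i$,
\begin{equation}\label{eq:a}
y_i\ge a\text{ for at least a $7/8$ fraction of the agents.}
\end{equation}
The next lemma says that an agent contributes less to the excess when her own spending overlaps with the average spending.

\begin{lemma}\label{lem:overlap}
Let $v_i\ge0$ be supported on $P_i$, let $v=\E_i\,v_i$, and let $\omega_i=\sum_Y\min\{v_i(Y),v(Y)\}$. Then
\[
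\ex(v)\le\E_i\bigl[(|v_i|-\omega_i)\,y_i\bigr]+a\,\E_i\,v_i(\prec_iO).
\]
\end{lemma}
\begin{proof}
Put $e_i(Y)=d(i,Y)-d(i,O)$ and $\sigma_i(Y)=d(O,Y)-e_i(Y)$. The triangle inequality gives $0\le\sigma_i(Y)\le y_i$. Because $\E_i[v_i(Y)-v(Y)]\,d(O,Y)=0$ for each $Y$,
\[
\ex(v)=\E_i\sum_Yv(Y)e_i(Y)
=\E_i\sum_Y\bigl(v_i(Y)-v(Y)\bigr)\sigma_i(Y)+\E_i\sum_Yv_i(Y)e_i(Y).
\]
The positive entries of $v_i-v$ sum to $|v_i|-\omega_i$, which bounds the first term.

For the second term, $e_i(Y)\le0$ when $Y\succeq_iO$, so it suffices to show that $e_i(Y)\le a$ for all $Y\in P_i$. The alternatives above such a $Y$ have plurality share at most $1/8$. Hence some $W\preceq_iY$ lies in the ball, and $d(i,Y)\le d(i,W)\le d(i,O)+a$.
\end{proof}

\begin{lemma}
Truncated Market has metric distortion at most $D$.
\end{lemma}
\begin{proof}
Let $Q=\E_i[z_iy_i]$. By~\eqref{eq:z}, \eqref{eq:a}, and $z_i\le\alpha$,
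\[
Q\ge a(\bar z-\alpha/8)\ge3a\alpha/4.
\]
Lemma~\ref{lem:overlap}, with parts (b) and (c) of Lemma~\ref{lem:market} and $\beta\le\alpha/8$, gives
\[
\ex(p^\alpha)\le\bar y-Q+\frac{a\alpha}2,\quad
\ex(p^\beta)\le\bar y+\frac{a\alpha}{16},\quad
\ex(\pi)\le\bar y,\quad
\ex(\hat r)\le\bar y+a,\quad
\ex(\zeta)\le Q.
\]
Adding these with the weights of $\mu_0$, we obtain
\[
\ex(\mu_0)\le\Bigl(3+\frac\alpha{16}\Bigr)\bar y-\frac56Q+\frac58a\alpha
\le\Bigl(3+\frac\alpha{16}\Bigr)\bar y=\Bigl(|\mu_0|-\frac{\bar z}6\Bigr)\bar y.
\]
Since $\bar z\ge7t/(320m)$ and $|\mu_0|\le3.01$,
\[
\frac{\SC(\mu_0)}{|\mu_0|}\le\Bigl(3-\frac{\bar z}{3|\mu_0|}\Bigr)\SC(O)\le\Bigl(3-\frac t{500m}\Bigr)\SC(O).
\]
This settles the case $D<5$.

Suppose $D\ge5$. By~\eqref{eq:a} we have $a\le8\bar y/7$, so Lemma~\ref{lem:overlap} gives $\ex(r^\eta)\le\bar y+a\le5\SC(O)$. Thus $\SC(\mu)\le(3|\mu|+5K)\SC(O)$. As $|\mu|\ge3$ and $K\ge1$, the distortion is at most $3+5K/3\le5K\le D$.
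\end{proof}

\subsection{Utilitarian Distortion Guarantees}
Fix consistent utilities and let $V=\SW(\mu)$. The rule's expected welfare is at least $V/5$.

\begin{lemma}\label{lem:base}
$V\ge\alpha/(256m)$, and hence $1/V=O(m^2/t)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:spread}, at least half of the agents have $\hat r(Y)\ge1/(2m)$ throughout $P_i$. By~\eqref{eq:z} and Markov's inequality for $\alpha-z_i$, at least three quarters have $p^\alpha(P_i)\ge z_i\ge\alpha/2$. So at least a quarter have both properties. Let $i$ be such an agent.

If $\sum_{Y\in P_i}u_i(Y)\ge1/2$, then $u_i(\mu)\ge\frac\alpha{16}u_i(\hat r)\ge\alpha/(64m)$. Otherwise she values some alternative outside $P_i$ at $1/(2m)$ or more. She then values every member of $P_i$ at least as much, so $u_i(\mu)\ge u_i(p^\alpha)\ge\alpha/(4m)$. Averaging over agents proves the claim.
\end{proof}

\begin{lemma}
Truncated Market has utilitarian distortion $O\bigl(m/\sqrt t+(m/t)^{3/2}/\sqrt D\bigr)$.
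\end{lemma}
\begin{proof}
Either $K\ge D/5$, or $K=m/t$ and $U\le2m/\sqrt t$. It therefore suffices to prove $\SW(O)/V=O(U)$. Write $q=q^\beta$ and $\phi=\phi_\beta$. We have $q\le\mu$, and
\begin{equation}\label{eq:split}
1\le\phi(x)+x/\beta\qquad\text{for all }x\ge0.
\end{equation}
Split $\SW(O)=W_1+W_2+W_3$ into the contributions of three classes of agents.

\emph{Class 1: agents with $O\in P_i$.} Multiplying~\eqref{eq:split} at $x=q(\succeq_iO)$ by $u_i(O)\le1$ gives $u_i(O)\le\phi(q(\succeq_iO))+u_i(q)/\beta$. Lemma~\ref{lem:market}(a) then yields $W_1\le\beta/2+V/\beta$. By Lemma~\ref{lem:base} and $m^2/t\le U^2$,
\[
W_1/V=O\bigl(\beta m^2/t+1/\beta\bigr)=O(U).
\]

\emph{Class 2: cut agents with $O\notin P_i$.} These agents prefer all of $P_i$ to $O$, and $\pi(P_i)>1/8$. Hence $u_i(O)\le8u_i(\pi)$ and $W_2\le8V$.

\emph{Class 3: uncut agents with $O\notin P_i$.} These agents prefer all $t$ members of $P_i$ to $O$, so $u_i(O)\le1/t$.

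Suppose first that $D<5$, so that $(m/t)^3\le U^2$. Applying~\eqref{eq:split} at $x=q(P_i)$ gives $u_i(O)\le\phi(q(P_i))/t+u_i(q)/\beta$. By Lemma~\ref{lem:market}(d), $W_3\le\beta m/(2t^2)+V/\beta$. Thus
\[
W_3/V=O\bigl(\beta(m/t)^3+1/\beta\bigr)=O(U).
\]
Now suppose $D\ge5$. By Lemma~\ref{lem:spread}, apart from at most an $m\eta$ fraction of all agents, those in this class satisfy $u_i(\mu)\ge K\eta t\,u_i(O)$. Hence $W_3\le m\eta/t+V/(K\eta t)$, and
\[
\frac{W_3}V=O\Bigl(\frac{m^3\eta}{t^2}+\frac1{K\eta t}\Bigr)=O\Bigl(\frac{(m/t)^{3/2}}{\sqrt K}\Bigr)=O(U).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:rand}.

\begin{remark}
For rational $D$, the same guarantees can be obtained in polynomial time without finding a fixed point. Given the ballots, maximize $\rho$ over lotteries $p$ subject to $\SC(p)\le D\cdot\SC(X)$ and $\SW(p)\ge\rho\cdot\SW(X)$. The constraints range over all alternatives $X$, and over all pseudometrics of diameter at most $1$ and all unit-sum utilities that agree with the reported comparisons. For each $X$, a violated constraint can be found by a linear program of polynomial size, so the ellipsoid method applies. Theorem~\ref{thm:rand} supplies a feasible solution of the required value.
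\end{remark}

\section{Limits of Partial Ordinal Preferences (Top-$t$)}\label{sec:lb}
We now show that both terms in Theorem~\ref{thm:rand} are necessary. The first comes from a new profile, and applies to every rule with finite metric distortion. The second recalibrates a profile of~\cite{GLS}, improving the dependence on $D$ from $1/D$ to $1/\sqrt D$.

\begin{theorem}\label{thm:randlb}
For every $1\le t\le m$ and finite $D\ge1$, every top-$t$ rule with metric distortion at most $D$ has utilitarian distortion $\Omega\bigl(m/\sqrt t+(m/t)^{3/2}/\sqrt D\bigr)$.
\end{theorem}
\begin{proof}
Every randomized rule has utilitarian distortion $\Omega(\sqrt m)$, even with full rankings~\cite{BCH}. This proves the claim for $t>m/6$. Assume $t\le m/6$, and set
\[
b=\Bigl\lfloor\frac m{3t}\Bigr\rfloor\ge\frac m{6t},\qquad k=\Bigl\lfloor\frac m{3\sqrt t}\Bigr\rfloor\ge\frac m{6\sqrt t}.
\]
In both profiles below, the set $Z$ of alternatives on nobody's list has at least $m/3$ members. The rule's output $p$ must have $p(Z)=0$. Indeed, on the real line the agents could be at $0$, the listed alternatives at $1$, and $Z$ arbitrarily far away.

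Call an agent \emph{diffuse} if she ranks $Z$ immediately after $T_i$ and divides her utility evenly over $T_i\cup Z$. She then values each alternative at $3/m$ or less.

\emph{The first term.} Take $k$ alternatives as \emph{leaders}, and $b$ disjoint blocks of $t-1$ other alternatives. For each pair of a leader and a block, one agent lists the leader followed by the block. Some leader $X$ has $p(X)\le1/k$. Let the agents who list $X$ have utility $1$ for it, and let everyone else be diffuse. Then $\SW(X)=1/k$.

Since $k\ge b$, each other listed alternative appears on at most a $1/b$ fraction of the lists. Its welfare is at most $3/(mb)\le18t/m^2\le2/k^2$. Thus $\SW(p)\le3/k^2$, and the distortion is at least $k/3\ge m/(18\sqrt t)$.

\emph{The second term.} Take $b$ \emph{minor} blocks and $b$ \emph{major} blocks, all disjoint and of size $t$. A fraction $\gamma=1/\lceil\sqrt{Db}\,\rceil$ of the agents are minor, and are divided evenly among the minor blocks. The others are divided evenly among the major blocks. Every agent lists her block.

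Place the minor alternatives at $2$, the minor agents at $1$, and everything else at $0$. This metric agrees with the ballots. A major alternative has cost $\gamma$, and each minor alternative has cost at least $1$. Hence $p$ puts total probability at most $D\gamma$ on minor alternatives.

Fix $X\in Z$. Let each minor agent rank $X$ in position $t+1$ and divide her utility evenly over $T_i\cup\{X\}$. Let the other agents be diffuse. Then $\SW(X)\ge\gamma/(2t)$. A minor alternative has welfare at most $\gamma/(bt)$, and a major one has welfare at most $3/(mb)\le1/(b^2t)$. Therefore
\[
\SW(p)\le\frac{D\gamma^2}{bt}+\frac1{b^2t}\le\frac2{b^2t}.
\]
Since $\gamma\ge1/(2\sqrt{Db})$, the distortion is at least $\gamma b^2/4\ge b^{3/2}/(8\sqrt D)$.
\end{proof}

\begin{corollary}
For any constant $D\ge3$ and every $1\le t\le m$, the optimal utilitarian distortion of randomized top-$t$ rules with metric distortion at most $D$ is
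\[
\Theta\Bigl(\sqrt{m/t}\cdot\max\{\sqrt m,\,m/t\}\Bigr),
\]
where the constants in this corollary may depend on $D$. This is $\Theta(\sqrt{m/t})$ times the unconstrained optimum of~\cite{BHLS}.
\end{corollary}

For example, at $t=m^{2/3}$ the optimum is $\Theta(m^{2/3})$, whereas the previous lower bound was $\Omega(\sqrt m)$.

\section{Discussion}
For deterministic rules with full rankings, our bounds cover every $D\ge3$, and only a constant factor remains open. For randomized rules, they cover every finite $D\ge3-t/(500m)$. By the lower bound of~\cite{GAX}, the feasible values below this threshold lie in an interval of length $O(t/m)$.

Mixing rules, as in~\cite{GLS}, reaches into that interval. Given a top-$t$ rule with metric distortion $D_0$, run our rule for $D=3$ instead with probability $\eps$. The result has metric distortion at most $(1-\eps)D_0+3\eps$, and our utilitarian bound grows by a factor $1/\eps$. We do not know whether such growth is necessary. In particular, does insisting on exactly optimal metric distortion force a large utilitarian loss for randomized rules, as it does for deterministic ones?

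\end{document}
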